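# Prescribed stability windows and a sharp bound on reentrance in hetero-associative memory networks with Gaussian patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomoto and Teramae found that a linear hetero-associative memory network can lose its stability and then regain it as more patterns are stored. Their key–value pairs share one correlation and one key norm, and the stable memory loads form at most two intervals, or windows. We determine how far this phenomenon extends when the same network stores several classes of independent Gaussian pairs in fixed proportions, in the limit of many neurons. If correlations and key norms may depend on the class, the possible sets of stable loads are exactly the finite unions of bounded open intervals. Thus every transition point can be prescribed. A network with $K$ classes has at most $K+1$ windows. For every decay parameter $r>1/2$, this bound is attained with a common key norm, by changing the correlations of an arbitrarily small fraction of the pairs. Symmetric networks have at most two windows, whatever the number of classes. Finally, the squared recall error in the second window of the one-class model always exceeds $2\sqrt3-3\approx0.46$, whereas suitable mixtures recall a typical pair with arbitrarily small error at loads in arbitrarily many different windows.

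---

Random matrix theory turns the stability of a large disordered system into a question about the edge of a spectrum [1,2]. In the classical examples, this edge moves outward as the system becomes more complex, and stability is lost at a single threshold [3].

Associative memories [4] can behave differently, because each stored pattern shifts the spectrum as well as widening it. Tomoto and Teramae [5] applied the non-Hermitian Marchenko–Pastur law [6,7] to a recurrent hetero-associative network. They found that, as the load grows, the network can pass from stable to unstable, back to stable, and to unstable again. They asked how general this reentrance is among systems with nonreciprocal connectivity.

Spectral boundaries of more heterogeneous ensembles have been computed by Vinayak and Benet [7], Ahmadian, Fumarola, and Miller [8], and Bousseyroux and Potters [9], using formal large-size methods. Recent mean-field studies also show that structure among stored patterns can raise capacity or produce reentrant retrieval [10]. Arbitrarily many stability transitions are known in a different setting, that of randomly switched systems with a varying switching rate [11]. To our knowledge, however, it has not been determined how often the network of [5] can regain stability when its pairs are heterogeneous, or where the transitions can lie.

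In this study, we answer both questions for finite mixtures of Gaussian pairs. We construct networks with any prescribed finite family of bounded stability windows. We also prove a lower bound on the number of classes needed, which the construction meets to within one class. All proofs are given in the Supplemental Materials.

Consider the retrieval dynamics of [5] for $N$ neurons and an input $V$:

$$
\mathbf x_{t+1}=r\mathbf x_t+(1-r)(J\mathbf x_t+V),\qquad 
J=\sum_{m=1}^M\big(U^{(m)}-V^{(m)}\big)U^{(m)\top}, \tag{1}
$$

where $0<r<1$. A *mixture* consists of $K$ classes. Class $j$ has frequency $p_j>0$, key norm $k_j>0$, and correlation $\tau_j\in[-1,1]$, with $\sum_jp_j=1$. For a pair in class $j$, the key is

$$
V^{(m)}=k_j\Big(\tau_jU^{(m)}+\sqrt{1-\tau_j^2}\,W^{(m)}\Big).
$$

All the vectors $U^{(m)}$ and $W^{(m)}$ are independent with law $\mathcal N(0,\mathbb 1/N)$. We exclude $(k_j,\tau_j)=(1,1)$, which contributes nothing to $J$. At *load* $\alpha>0$, the class sizes satisfy $M_j/N\to\alpha p_j$. The mixture and the load are fixed as $N\to\infty$.

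We write $\langle f\rangle=\sum_jp_jf_j$ and use the parameters

$$
c_j=1-k_j\tau_j,\qquad s_j=k_j\sqrt{1-\tau_j^2},\qquad l_j=\sqrt{c_j^2+s_j^2}>0 .
$$

Here $l_j$ is the limiting distance between a key and its value. Every pair $(c,l)$ with $l>|c|$ comes from some $(k,\tau)$. Define

$$
A(w)=\Big\langle\frac{l^2}{|w-c|^2}\Big\rangle,\qquad 
\phi(w)=w+\alpha\Big\langle\frac{cw}{w-c}\Big\rangle . \tag{2}
$$

The equation $\alpha A(w)=1$ has exactly one real solution $w_-<\min_jc_j$ and exactly one real solution $w_+>\max_jc_j$. We set

$$
\lambda_\pm(\alpha)=\phi(w_\pm),\qquad L=\frac{1+r}{1-r},\qquad 
\mathcal S=\{\alpha>0:\ \lambda_->-L,\ \lambda_+<1\}. \tag{3}
$$

For one class, this gives the edges found in [5]:

$$
\lambda_\pm=c(1+\alpha)\pm(l+c^2/l)\sqrt\alpha. \tag{4}
$$

The contour $\phi(\{\alpha A=1\})$ is not new. It appears in [7] for equal $l_j$, and it is of the general form given in [9]. To decide stability, however, we must show that its two real extremes suffice, that no outlying eigenvalue interferes, and that eigenvalues actually reach these extremes.

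**Theorem 1.** *Fix a mixture, $r\in(0,1)$, and $\alpha>0$. Let $\varrho_N$ be the spectral radius of $r\mathbb 1+(1-r)J$. If $\alpha\in\mathcal S$, then $\Pr(\varrho_N\le1-\delta)\to1$ for some $\delta>0$. If $\lambda_+>1$ or $\lambda_-<-L$, then $\Pr(\varrho_N\ge1+\delta)\to1$ for some $\delta>0$.*

We therefore call $\mathcal S$ the *stable set*, and its connected components *windows*. We call a one-class network *reentrant* if there are loads $\alpha'<\alpha''$ with $\lambda_+(\alpha')>1$ and $\alpha''\in\mathcal S$. Our first main result counts the windows.

**Theorem 2.** *Fix $r\in(0,1)$.*

*(a) The stable set of a $K$-class mixture is a union of at most $K+1$ bounded open intervals. Theorem 1 decides stability at all but finitely many loads.*

*(b) If every $\tau_j=\pm1$, so that $J$ is symmetric, there are at most two windows.*

*(c) Take any reentrant one-class network; one exists whenever $r>1/2$. For every $K\ge2$, exactly $K+1$ windows can be obtained by adding $K-1$ classes with the same key norm, positive correlations, and arbitrarily small total frequency.*

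Thus repeated reentrance requires both heterogeneity and nonreciprocity, but a very small admixture is enough.

For example, take $k=2$ and $r=0.9$, as in [5]. Give $99.6\%$ of the pairs correlation $0.7$ and the rest correlation $0.01$. Substitution in Eq. (2) gives the following rounded values.

| $w_+$ | 1 | 1.02 | 1.2 | 2 | 6 |
|---|---|---|---|---|---|
| $\alpha$ | 0.0197 | 0.0741 | 0.790 | 2.50 | 18.4 |
| $\lambda_+$ | 0.998 | 1.006 | 0.981 | 1.188 | −0.794 |
| stable | yes | no | yes | no | yes |

Over this range, the left edge decreases to about $-14.5$, which is above $-L=-19$. This two-class network therefore has three windows.

Our second main result shows that the positions of the windows are unrestricted when the key norms may also vary.

**Theorem 3.** *Fix $r\in(0,1)$, and allow both correlations and key norms to depend on the class. A subset of $(0,\infty)$ is the stable set of some mixture if and only if it is a finite union of bounded open intervals.*

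*Suppose that the set has $n+1$ components. If its infimum is zero, $n+1$ classes suffice and at least $n$ are necessary. If its infimum is positive, $n+2$ classes suffice and at least $n+1$ are necessary.*

The mechanism can be described informally. A majority class moves the spectrum to the left by an amount proportional to $\alpha$. Each rare class holds a small cloud of eigenvalues just below the threshold $1$, with radius proportional to $\sqrt\alpha$. The cloud can therefore cross the threshold and later be pulled back. When the rare classes have long keys, the stability condition approaches

$$
\alpha\Big[q_0+\sum_j\frac{q_j}{(\alpha+d_j)^2}\Big]<1, \tag{5}
$$

with adjustable $q_j>0$ and $d_j\ge0$. We place the transitions of Eq. (5) at the desired loads by solving an electrostatic equilibrium problem for the $d_j$, in the manner of Stieltjes [12]. The implicit function theorem then makes the transitions exact in the network.

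A stable fixed point need not be close to the stored value. For $\alpha\in\mathcal S$, let $\mathbf x^*=(\mathbb 1-J)^{-1}V^{(m)}$ be the response to a given stored key of class $j$. We show that $\|\mathbf x^*-U^{(m)}\|^2$ converges in probability to an explicit constant $\mathcal E_j(\alpha)$. On this scale, the zero output has error $1$.

**Theorem 4.** *Fix $r\in(0,1)$.*

*(a) If a one-class network has two windows, then $\mathcal E>2\sqrt3-3$ throughout the second.*

*(b) For every $n\ge1$ and $\eta>0$, there is a mixture containing a class $0$ with $p_0>1-\eta$ and $l_0=1$, such that $\mathcal E_0<\eta$ at loads in $n+1$ different windows.*

In (b), the keys are at unit distance from their values, so returning the input would not achieve a small error. The network recalls a typical pair accurately, becomes unstable at a higher load, and recalls accurately again at a still higher load, as many times as desired.

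In conclusion, we have characterized the stable sets of the network (1) for finite Gaussian mixtures. The largest number of windows with $K$ classes is exactly $K+1$ when $r>1/2$. For $r\le1/2$, Theorems 2 and 3 show that it is $K$ or $K+1$, and we have not decided between these values in general. Our constructions use rare classes and small spectral margins, so observing many windows may require very large networks. Quantifying the required size, and extending the classification to nonlinear dynamics, are natural next steps.

---

# SUPPLEMENTAL MATERIALS

Throughout, $\operatorname{tr}=N^{-1}\operatorname{Tr}$, and "with high probability" means with probability tending to one. Scalars are identified with multiples of the identity matrix.

## A. Derivation of the stability condition

In this section, we prove Theorem 1. We first study the map $\phi$. We then write $J$ as a symmetric matrix plus conditionally Gaussian noise and treat the two parts in turn.

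### 1. Reduction to the real edges

The following lemma holds for any real $c_j$ and any positive $l_j\ge|c_j|$.

**Lemma 1.** *We have $\lambda_-<\lambda_+$. Let $D$ and $\Delta$ be the closed disks with diameters $[w_-,w_+]$ and $[\lambda_-,\lambda_+]$. Then $\alpha A<1$ outside $D$. For each $z\notin\Delta$, the equation $\phi(w)=z$ has exactly one solution $w(z)\notin D$. This solution is holomorphic in $z$, is nonzero for $z\ne0$, and has imaginary part of the same sign as $\operatorname{Im}z$.*

*Proof.* Let $w$ lie on a circle with real diameter $[a,b]$. There is a $t\in[0,1]$ such that, for all real $c$,

$$
|w-c|^2=t(a-c)^2+(1-t)(b-c)^2 .
$$

Convexity of $1/x$ gives $A(w)\le tA(a)+(1-t)A(b)$. Applying this to circles concentric with $D$, we obtain $\alpha A\le1$ on $\partial D$ and $\alpha A<1$ outside $D$.

Next,

$$
\phi(w)-\phi(w')=(w-w')P(w,w'),\qquad 
P(w,w')=1-\alpha\Big\langle\frac{c^2}{(w-c)(w'-c)}\Big\rangle . \tag{S1}
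$$

By Cauchy–Schwarz, $|P(w,w')-1|\le\alpha\sqrt{A(w)A(w')}$. Also $P(w_+,w_-)\ge1$, so $\lambda_-<\lambda_+$.

Let $w\in\partial D$ with $\operatorname{Im}w>0$. Both $P(w,w_+)$ and $\overline{P(w,w_-)}$ have nonnegative real part, by the preceding bound. Both have nonnegative imaginary part, because $w_-<c_j<w_+$. Their product therefore lies in the closed upper half-plane. Since $(w-w_+)\overline{(w-w_-)}$ is a positive multiple of $i$, Eq. (S1) gives

$$
\operatorname{Re}\Big[(\phi(w)-\lambda_+)\overline{(\phi(w)-\lambda_-)}\Big]\le0 .
$$

This says that $\phi(w)\in\Delta$. By conjugation, $\phi(\partial D)\subset\Delta$.

For $z\notin\Delta$, the curve $\phi(\partial D)$ has winding number zero about $z$, while the image of a large circle has winding number one. All poles of $\phi$ are inside $D$. The argument principle gives one simple solution outside $D$, and this solution is holomorphic in $z$.

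If $0\notin D$, then $\phi(0)=0$, so $w(z)\neq 0$ for $z\ne0$. Finally, $\operatorname{Im}z=P(w,\bar w)\operatorname{Im}w$, and $P(w,\bar w)>0$ outside $D$. ∎

### 2. The symmetric part

Write $c_m,s_m$ for the parameters of the class of pair $m$, and set

$$
H=\sum_mc_mU^{(m)}U^{(m)\top},\qquad Q=\sum_ms_m^2U^{(m)}U^{(m)\top}.
$$

Given the $U^{(m)}$, the rows of $J-H=-\sum_ms_mW^{(m)}U^{(m)\top}$ are independent with law $\mathcal N(0,Q/N)$. We may therefore take $J=H+GQ^{1/2}$, where $G$ is an independent $N\times N$ matrix with i.i.d. $\mathcal N(0,1/N)$ entries. This is an ensemble of the type considered in [8]. For $z$ outside the spectrum of $H$,

$$
z-J=(1-GB(z))(z-H),\qquad B(z)=Q^{1/2}(z-H)^{-1}. \tag{S2}
$$

We use two known results, both valid for $c_j$ of either sign.

- The spectral distribution of $H$ converges almost surely to a law $\mu$. For $\operatorname{Im}z>0$, its Green's function $g(z)=\int(z-t)^{-1}d\mu(t)$ is the unique solution of $z=\phi(1/g)$ with $\operatorname{Im}g<0$ [1,13].
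- Define $\mu_N$ by the same equation with $M_j/N$ in place of $\alpha p_j$. For each $\delta>0$ and all large $N$, the spectrum of $H$ lies within $\delta$ of $\operatorname{supp}\mu_N$ with probability at least $1-N^{-2}$ [14].

Apply Lemma 1 with $l_j^2$ replaced by $c_j^2+s_j^2/2$, and mark the resulting objects with a tilde. The map $\phi$ is unchanged, and $\phi'>0$ on the real axis outside $\tilde D$. Thus $\tilde D\subset D$ and $\tilde\Delta\subset\Delta$. If some $s_j>0$, then

$$
\lambda_-<\tilde\lambda_-<\tilde\lambda_+<\lambda_+ . \tag{S3}
$$

The function $w(z)$ now extends to $\Omega=\mathbb C\setminus(\tilde\Delta\cup\{0\})$. By uniqueness, $g=1/w$ at nonreal points of $\Omega$. Since $1/w$ is holomorphic on $\Omega$ and real on $\Omega\cap\mathbb R$, Stieltjes inversion shows that $\operatorname{supp}\mu$ avoids $\Omega$.

The same argument applies to $\mu_N$, whose disks converge to $\tilde\Delta$. Hence, almost surely, every compact subset of $\Omega$ eventually stays a fixed positive distance from the spectrum of $H$. The standard Gaussian norm bound also shows that $\|H\|$ and $\|Q\|$ are almost surely eventually bounded by a constant.

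We claim that, almost surely and locally uniformly on $\Omega$,

$$
\operatorname{tr}B(z)^*B(z)\to\chi(z)
=\frac{\alpha\langle s^2/|w-c|^2\rangle}{P(w,\bar w)}
=1-\frac{1-\alpha A(w)}{P(w,\bar w)},\qquad w=w(z). \tag{S4}
$$

To see this, fix a nonreal $z$. Let $H_m$ be $H$ without its $m$th term, and put $g_m=U^{(m)\top}(z-H_m)^{-1}U^{(m)}$. Concentration of Gaussian quadratic forms and the rank-one bound for resolvent traces give $\max_m|g_m-g(z)|\to0$ almost surely. The Sherman–Morrison formula gives

$$
\operatorname{tr}B^*B=\frac1N\sum_ms_m^2\big\|(z-H)^{-1}U^{(m)}\big\|^2
=\frac1N\sum_m\frac{s_m^2}{|1-c_mg_m|^2}\,\frac{-\operatorname{Im}g_m}{\operatorname{Im}z}.
$$

Since $-\operatorname{Im}g/\operatorname{Im}z=1/(|w|^2P(w,\bar w))$, the limit is $\chi(z)$. The resolvent bound makes these functions equicontinuous on compact subsets of $\Omega$. Convergence on a countable dense set therefore proves Eq. (S4).

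### 3. The Gaussian part

**Lemma 2.** *Let $B=B_N$ be deterministic, with $\|B\|\le C_0$ and $\operatorname{tr}B^*B\to\chi$.*

*(i) If $\chi\le\chi_0<1$, then $\|(1-GB)^{-1}\|\le C(C_0,\chi_0)$ with high probability.*

*(ii) If $B$ is real, every subsequence has a further subsequence along which $N^{-1}\log|\det(1-GB)|$ converges in probability to a constant. This constant is zero if $\chi<1$ and positive if $\chi>1$.*

*Proof of (i).* We use the following theorem [15]. Let $X=X_0+\sum_i\gamma_iX_i$ be a $d\times d$ self-adjoint matrix, with independent standard real Gaussians $\gamma_i$. Let $X_{\rm free}$ be obtained by replacing the $\gamma_i$ with free semicircular variables. Put $\sigma^2=\|\sum_{i\ge1}X_i^2\|$ and $v^2=\|\operatorname{Cov}X\|$. With probability at least $1-e^{-t^2}$, the spectrum of $X$ lies within

$$
C\big(\sqrt{v\sigma}\,(\log d)^{3/4}+vt\big)
$$

of the spectrum of $X_{\rm free}$.

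For the self-adjoint dilation of $1-GB$, we have $\sigma\le C_0$ and $v\le C_0\sqrt{2/N}$. It therefore suffices to bound $(1-G_{\rm free}B)^{-1}$.

Take creation operators $\ell_{ab}$ on full Fock space, so that $\ell_{ab}^*\ell_{a'b'}=\delta_{aa'}\delta_{bb'}$. With matrix units $E_{ab}$, we have $G_{\rm free}=\Gamma_++\Gamma_-$, where

$$
\Gamma_+=N^{-1/2}\sum_{a,b}E_{ab}\otimes\ell_{ab},\qquad 
\Gamma_-=N^{-1/2}\sum_{a,b}E_{ab}\otimes\ell_{ab}^* .
$$

For every $N\times N$ matrix $Y$, direct multiplication gives

$$
\Gamma_+^*Y\Gamma_+=\Gamma_-Y\Gamma_-^*=\operatorname{tr}Y,\qquad \Gamma_-Y\Gamma_+=Y^\top/N .
$$

Consequently $\|\Gamma_+\|=1$ and $\|B\Gamma_+\|^2=\|\Gamma_-B\|^2=\operatorname{tr}B^*B$. Moreover,

$$
1-G_{\rm free}B=(1-\Gamma_-B)(1-\Gamma_+B)-B^\top B/N .
$$

The inverse of the first factor is bounded by its Neumann series. For the second, use

$$
(1-\Gamma_+B)^{-1}=1+\Gamma_+(1-B\Gamma_+)^{-1}B.
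$$

The remaining term has norm $O(1/N)$, which proves (i).

*Proof of (ii).* By the singular value decomposition and the orthogonal invariance of $G$, we may assume that $B=\operatorname{diag}(b_i)$ with $b_i\ge0$. Pass to a subsequence along which the empirical law of the $b_i$ converges.

By asymptotic freeness of Gaussian and deterministic matrices, the $*$-moments of $GB$ converge in probability to those of an operator $T$. This operator is the product of a circular element and a positive element free from it. Thus $T$ is R-diagonal, with $\|T\|_2^2=\chi$.

The Haagerup–Larsen theorem [16] states that the Brown measure $\mu_T$ of an R-diagonal operator is rotation invariant, and that its support has outer radius $\|T\|_2$. By the definition of Brown measure and averaging over circles,

$$
\int\log t\,d\mu_{|1-T|}(t)=\int\log|1-\zeta|\,d\mu_T(\zeta)=\int\log^+|\zeta|\,d\mu_T(\zeta).
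$$

This is zero for $\chi<1$ and positive for $\chi>1$.

The singular value distribution of $Y=1-GB$ converges to $\mu_{|1-T|}$, and $\|G\|\le3$ with high probability. It remains to show that small singular values do not affect the limit of the logarithmic integral.

Split the indices into a first block with $b_i\le1/6$ and a second block with $b_i>1/6$. Let $Z=Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}$. When $\|G\|\le3$, we have $\|Y_{11}^{-1}\|\le2$. Block elimination then shows that the ordered singular values of $Y$ are at least a fixed constant times those of $\mathbb 1\oplus Z$.

Condition on the entries of $G$ outside its second diagonal block. The columns of $Z$ are then independent Gaussian vectors, with scalar covariances of at least $1/(36N)$. Let $t_1\le t_2\le\cdots$ be the singular values of $Z$.

We follow the negative second moment argument of [17]. For a matrix of full column rank, the sum of the inverse squared singular values equals $\sum_i\operatorname{dist}_i^{-2}$. Here $\operatorname{dist}_i$ is the distance from column $i$ to the span of the others. For $Z$, we have $\Pr(\operatorname{dist}_i<u)\le6\sqrt N u$. Hence $\Pr(t_1<N^{-3})\le6/N$.

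Now delete $j\ge2$ columns, where $2j$ is at most the size of $Z$. Each remaining distance is the norm of a Gaussian vector in dimension $j+1$. A nonzero mean only increases this norm stochastically, so

$$
\mathbb E\operatorname{dist}_i^{-2}\le \frac{36N}{j-1}.
$$

By interlacing, the reduced matrix has at least $j$ singular values not exceeding $t_{2j}$. Therefore

$$
\mathbb E\,t_{2j}^{-2}\le\frac{36N^2}{j(j-1)},\qquad\text{and hence}\qquad 
\mathbb E\,\frac1N\sum_{i\ge4}t_i^{-1/2}\le \frac CN\sum_{i\le N}\Big(\frac Ni\Big)^{1/2}\le2C .
$$

This gives uniform integrability in probability of the logarithm for $i\ge4$. The three smallest singular values contribute $O(N^{-1}\log N)$ with high probability. This proves (ii). ∎

### 4. Stability and instability

Fix a realization of the $U^{(m)}$ for which the almost sure statements of Sec. A.2 hold. By dominated convergence, it suffices to prove Theorem 1 conditionally on this realization. There is a constant $C_1$ such that $\|J\|\le C_1$ with high probability.

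Suppose that $\alpha\in\mathcal S$. The open disk $|r+(1-r)z|<1$ has diameter $(-L,1)$, so it contains $\Delta\cup\{0\}$. For small $\delta$, the compact set

$$
\{z:\ |z|\le C_1,\ |r+(1-r)z|\ge1-\delta\}
$$

avoids $\Delta\cup\{0\}$. On this set, $\chi\le\chi_0<1$ by Lemma 1 and Eq. (S4). Also, $B(z)$ is bounded and Lipschitz there, uniformly for large $N$.

Apply Lemma 2(i) on a sufficiently fine fixed finite net, together with $\|G\|\le3$. With high probability, $1-GB(z)$ is invertible on the whole set. By Eq. (S2), $J$ has no eigenvalue there, so $\varrho_N\le1-\delta$.

Now suppose that $\lambda_+>1$. The case $\lambda_-<-L$ is the same with left and right exchanged. It suffices to show that every small closed disk $O$ centered at $\lambda_+$ contains an eigenvalue with high probability.

If all $s_j=0$, then $J=H$ and $\phi'(w_+)=0$. Thus $g'(z)=-1/(w^2\phi'(w))$ diverges as $z\downarrow\lambda_+$. It follows that $\lambda_+\in\operatorname{supp}\mu$, which proves the claim.

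Otherwise, Eq. (S3) allows us to take $O\subset\Omega$. For real $z\in O$, the matrix $B(z)$ is real. By Eq. (S4), $\chi(z)<1$ to the right of $\lambda_+$, and $\chi(z)>1$ to its left. Put

$$
u_N(z)=\frac1N\log\frac{|\det(z-J)|}{|\det(z-H)|}=\frac1N\log|\det(1-GB(z))| .
$$

Suppose that, along a subsequence, the event that $\|J\|\le C_1$ and $O$ contains no eigenvalue has probability at least $\eta>0$. By Lemma 2(ii) and a diagonal argument, we can pass to a further subsequence on which $u_N$ converges almost surely at every real rational point of $O\setminus\{\lambda_+\}$. The limits are zero to the right of $\lambda_+$ and positive to its left.

With probability at least $\eta$, the event occurs infinitely often. Along those indices, the $u_N$ are harmonic and locally uniformly bounded in the interior of $O$. They therefore have a harmonic subsequential limit. Its restriction to the real diameter is analytic and vanishes on the right half, but not on the left half. This is impossible, and Theorem 1 follows. ∎

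## B. Sharp bound on the number of stability windows

In this section, we prove Theorem 2 and the necessity statements in Theorem 3.

### 1. Counting the transitions

For real $w$ and $t$, define

$$
F_t(w)=(w-t)\Big\langle\frac{l^2}{(w-c)^2}\Big\rangle+\Big\langle\frac{cw}{w-c}\Big\rangle,
\qquad\text{so that}\qquad \lambda_\pm-t=\alpha F_t(w_\pm). \tag{S5}
$$

At infinity, $F_t(w)=\langle c\rangle+\langle l^2+c^2\rangle/w+O(w^{-2})$. Hence $F_t(w)\prod_j(w-c_j)^2$ is a nonzero polynomial of degree at most $2K$.

The functions $w_\pm(\alpha)$ are analytic, with $\pm w_\pm'>0$. Their ranges are $(\max c_j,\infty)$ and $(-\infty,\min c_j)$, respectively. Each equation $\lambda_\pm(\alpha)=t$ therefore has at most $2K$ solutions, counted with multiplicity. In particular, Theorem 1 leaves only finitely many loads undecided.

Differentiation gives

$$
\lambda_\pm'=\phi'(w_\pm)\,w_\pm'+\langle c\rangle+\Big\langle\frac{c^2}{w_\pm-c}\Big\rangle,
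\qquad 
\phi'(w_\pm)=\alpha\Big\langle\frac{s^2}{(w_\pm-c)^2}\Big\rangle\ge0 . \tag{S6}
$$

Thus $\lambda_-'\le\langle c\rangle\le\lambda_+'$, so at least one edge is monotone.

Suppose that $\langle c\rangle\le0$. Then $\lambda_-$ is nonincreasing, and $\lambda_-\le w_-\to-\infty$. Hence

$$
\mathcal S=(0,\bar\alpha)\cap\{\lambda_+<1\}
$$

for some finite $\bar\alpha\ge0$. Between consecutive windows, $\lambda_+-1$ has at least two zeros, counted with multiplicity. If $\inf\mathcal S>0$, that point is one more zero.

A set with $n+1$ windows therefore requires $2n\le2K$. If its infimum is positive, it requires $2n+1\le2K$. For $\langle c\rangle>0$, exchange the roles of the two edges. This proves Theorem 2(a) and all the necessity statements in Theorem 3.

If all $s_j=0$, then $\phi'(w_\pm)=0$. Equation (S6) then shows that $\lambda_+$ is concave and $\lambda_-$ is convex. Each of the sets $\{\lambda_+\ge1\}$ and $\{\lambda_-\le-L\}$ is therefore an interval, possibly empty. One of them is unbounded to the right, so at most two windows remain. This proves Theorem 2(b).

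### 2. Attainment of the bound

First let $r>1/2$, so that $L>3$. Choose $y>1$ close to $1$, and then $a>1$ close to $1$, such that

$$
y^2+2ay<L,\qquad 2ay-y^2<1 .
$$

Take one class with $c=-\gamma$ and $l=2a\sqrt\gamma$. By Eq. (4), $\lambda_\pm(t^2/\gamma)\to-t^2\pm2at$ as $\gamma\downarrow0$. The choices $t=1$ and $t=y$ show that this network is reentrant for small $\gamma$.

Now take any reentrant one-class network, with parameters $k,\tau,c,l$ and loads $\alpha'<\alpha''$. Equation (S6) forces $c=-\gamma<0$. Hence $k\ge k\tau=1+\gamma>1$. Its function $F_1$, which we denote by $F^0$, satisfies

$$
(w+\gamma)^2F^0(w)=(w-1)l^2-\gamma w(w+\gamma). \tag{S7}
$$

The right side is negative for $0\le w\le1$. For $-\gamma<w<0$, it is at most $(w-1)l^2+\gamma^2|w|\le-l^2$. The points $w'=w_+(\alpha')$ and $w''=w_+(\alpha'')$ therefore satisfy

$$
1<w'<w'',\qquad F^0(w')>0>F^0(w'').
$$

Put $n=K-1$ and $f=\gamma/(1+\gamma)$, so that $F^0(1)=-f$. Define

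$$
\psi(t)=\frac{(k^2+1)t}{(1+t)^2}+\frac1{1+t}.
$$

Then $\psi(0)=1$, $\psi(\infty)=0$, and $\psi(1)=(k^2+3)/4>1$. Choose $\theta\in(1/\psi(1),1)$ and set $b_j=f\theta(1-\theta)^{n-j}$.

For $j=1,\dots,n$, add a class with

$$
k_j=k,\qquad \tau_j=\varepsilon\Lambda^j/k,\qquad p_j=\varepsilon\Lambda^jb_j .
$$

The original class keeps the remaining frequency. For fixed $y>0$ and $\Lambda>1$, Eq. (S5) gives

$$
\lim_{\varepsilon\downarrow0}F_1(1+\varepsilon y)=-f+\sum_{i=1}^nb_i\,\psi(y/\Lambda^i).
$$

Since $f-\sum_{i>j}b_i=f(1-\theta)^{n-j}$, the right side has the following limits as $\Lambda\to\infty$:

$$
\begin{aligned}
-f(1-\theta)^{n-j}&<0 &&\text{at } y=\Lambda^{j+1/2},\quad 0\le j\le n,\\
f(1-\theta)^{n-j}\big(\theta\psi(1)-1\big)&>0 &&\text{at } y=\Lambda^{j},\quad 1\le j\le n .
\end{aligned}
$$

Fix $\Lambda$ large enough that all these signs hold, and then take $\varepsilon$ small. At the fixed points $w'$ and $w''$, we have $F_1\to F^0$. We thus obtain $n+2$ points where $F_1<0$, separated by points where $F_1>0$. All these points exceed $\max c_j$, so they correspond to increasing loads.

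The largest of these loads tends to $\alpha''$. On $w<-\gamma$, the added classes perturb $A$ and $\phi$ by quantities tending to zero locally uniformly. The left edge at the largest load therefore converges to its original value, which exceeds $-L$. Since $\langle c\rangle<0$, the left edge exceeds $-L$ at all smaller loads too.

There are thus at least $n+2=K+1$ windows, and Theorem 2(a) gives equality. The added frequency tends to zero with $\varepsilon$. This proves Theorem 2(c). ∎

## C. Construction of a network with prescribed stability windows

In this section, we prove the sufficiency statements in Theorem 3.

By Eq. (4), one class with $(c,l)=(1,2)$ gives the empty set. One class with $(c,l)=(0,a^{-1/2})$ gives $(0,a)$. Write any other target set as

$$
\mathcal T=\bigcup_{i=0}^n(a_{2i},a_{2i+1}),\qquad 
0\le a_0<a_1\le a_2<a_3\le\cdots<a_{2n+1},
$$

where $n\ge1$ or $a_0>0$. Consecutive intervals may share an endpoint.

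### 1. Solution of the limiting problem

**Lemma 3.** *There are distinct $d_1,\dots,d_n>0$, positive $q_0,\dots,q_n$, and $q_*\ge0$ such that the function*

$$
A_0(x)=q_0+\frac{q_*}{x^2}+\sum_{j=1}^n\frac{q_j}{(x+d_j)^2}
$$

*satisfies*

$$
A_0(x)-\frac1x=q_0\mathcal R(x),\qquad 
\mathcal R(x)=\frac{\prod_{i=0}^{2n+1}(x-a_i)}{x^2\prod_{j=1}^n(x+d_j)^2}. \tag{S8}
$$

*Moreover, $q_*>0$ exactly when $a_0>0$.*

*Proof.* If $n\ge1$, consider the following function on $(0,\infty)^n$:

$$
E(d)=\prod_{j<j'}(d_j-d_{j'})^2\ \prod_{j=1}^n\frac{d_j^2}{\prod_i(d_j+a_i)} .
$$

We have $E(d)\le\prod_je(d_j)$, where $e(t)=t^2(1+t)^{2n-2}/\prod_i(t+a_i)$. The function $e$ is bounded and tends to zero at both $0$ and $\infty$. Hence $E$ attains a positive maximum, at a point with distinct coordinates. At this point,

$$
\frac2{d_j}+\sum_{j'\ne j}\frac2{d_j-d_{j'}}-\sum_i\frac1{d_j+a_i}=0 .
$$

The left side is the logarithmic derivative of $(x+d_j)^2\mathcal R(x)$ at $x=-d_j$. Thus $\mathcal R$ has zero residue at each $-d_j$. Its partial fraction expansion, also valid for $n=0$, is therefore

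$$
\mathcal R(x)=1-\frac vx+\frac{u_*}{x^2}+\sum_j\frac{u_j}{(x+d_j)^2}.
$$

Expansion at infinity gives $v=\sum_ia_i+2\sum_jd_j>0$. At the poles, we find

$$
u_*=\frac{\prod_ia_i}{\prod_jd_j^2},\qquad 
u_j=\frac{\prod_i(d_j+a_i)}{d_j^2\prod_{j'\ne j}(d_j-d_{j'})^2}>0 .
$$

Take $q_0=1/v$, $q_*=u_*/v$, and $q_j=u_j/v$. ∎

### 2. Exact placement of the transition points

Let $I=\{1,\dots,n\}$. If $a_0>0$, add an index $*$ to $I$, with $d_*=0$. In either case, $I$ is nonempty.

We let the parameter vector

$$
\pi=\big(q_0,\ (q_j)_{j\in I},\ d_1,\dots,d_n\big)
$$

vary near the value $\pi^0$ supplied by Lemma 3. Its dimension is $\nu=n+|I|+1$. This equals the number of positive $a_i$, counted with multiplicity.

For small $\varepsilon>0$, define a mixture of $|I|+1$ classes by

$$
\begin{aligned}
&p_0=1-|I|\varepsilon^3, && c_0=-\varepsilon, && l_0^2=q_0,\\
&p_j=\varepsilon^3, && c_j=1-\varepsilon d_j, && l_j^2=q_j/\varepsilon\qquad(j\in I).
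\end{aligned}\tag{S9}
$$

Every class has $l>|c|$ and is therefore admissible. With $w=1+\varepsilon x$, we have $A(w)=A_\varepsilon(x)$ and $\phi(w)-1=\varepsilon\,(x-\alpha\,\xi_\varepsilon(x))$, where

$$
\begin{aligned}
A_\varepsilon(x)&=\frac{p_0q_0}{(1+\varepsilon+\varepsilon x)^2}+\sum_{j\in I}\frac{q_j}{(x+d_j)^2},\\
\xi_\varepsilon(x)&=(1+\varepsilon x)\Big[\frac{p_0}{1+\varepsilon+\varepsilon x}-\varepsilon\sum_{j\in I}\frac{c_j}{x+d_j}\Big].
\end{aligned}\tag{S10}
$$

Both expressions extend analytically to $\varepsilon=0$, where they equal $A_0$ and $1$.

Let $x(\alpha)>-\min_{j\in I}d_j$ solve $\alpha A_\varepsilon(x)=1$. At $\varepsilon=0$, this solution exists for $0<\alpha<1/q_0$, and $A_0'<0$ there. It is therefore jointly analytic in $(\alpha,\pi,\varepsilon)$ near each such point. The same holds for

$$
\Psi(\alpha;\pi,\varepsilon)=x(\alpha)-\alpha\,\xi_\varepsilon(x(\alpha))
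=\alpha\big[xA_\varepsilon(x)-\xi_\varepsilon(x)\big]_{x=x(\alpha)} . \tag{S11}
$$

For $\varepsilon>0$, we have $\Psi=(\lambda_+-1)/\varepsilon$.

At $(\pi^0,0)$, Eq. (S8) gives $A_0(a_i)=1/a_i$ for each positive $a_i$. Hence $a_i<1/q_0$ and $x(a_i)=a_i$. By Eqs. (S8) and (S11), the following $\nu$ equations hold at $(\pi^0,0)$:

$$
\Psi(a)=0\ \text{ at each positive endpoint } a,\qquad 
\partial_\alpha\Psi(a)=0\ \text{ at each shared endpoint } a. \tag{S12}
$$

We claim that their Jacobian with respect to $\pi$ is invertible. At $\varepsilon=0$, a variation $\delta\pi$ gives

$$
\delta\Psi(\alpha)=-\frac{\delta A_0(x(\alpha))}{A_0'(x(\alpha))}.
$$

If $\delta\pi$ is in the kernel, then $\delta A_0$ has at least $\nu$ positive zeros, counted with multiplicity. By Rolle's theorem, its derivative has at least $\nu-1$. On the other hand,

$$
-(\delta A_0)'(x)=\int_0^\infty e^{-xt}\,t^2\varphi(t)\,dt,\qquad 
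\varphi(t)=\sum_{j\in I}\delta q_j\,e^{-d_jt}-\sum_{j=1}^nq_j\,\delta d_j\,t\,e^{-d_jt}.
$$

We use two classical rules [18].

- A nonzero sum $\sum_jP_j(t)e^{-d_jt}$, with distinct real $d_j$ and real polynomials $P_j$, has at most $\sum_j(1+\deg P_j)-1$ real zeros.
- The Laplace transform of a nonzero continuous function has no more real zeros in its open interval of convergence, counted with multiplicity, than the function has sign changes.

If $\varphi\not\equiv0$, these rules allow $(\delta A_0)'$ at most $\nu-2$ positive zeros, a contradiction. Thus $\varphi\equiv0$, and every variation except possibly $\delta q_0$ vanishes. Then $\delta A_0=\delta q_0$ is a constant with a zero, so $\delta q_0=0$ too. This proves the claim.

The implicit function theorem now gives parameters $\pi(\varepsilon)\to\pi^0$ for which Eq. (S12) holds exactly. We use these parameters for the rest of this section.

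### 3. Confirmation that there are no other windows

Fix $\bar\alpha>L^2/q_0$, with $q_0$ evaluated at $\pi^0$. In particular, $\bar\alpha>a_{2n+1}$. We first determine the sign of $\Psi$ on $(0,\bar\alpha]$.

If $x(\alpha)>\bar\alpha$, then $\xi_\varepsilon(x(\alpha))\le1$ by Eq. (S10), and so $\Psi>0$.

For the remaining values of $x$, let $\Pi(x)=\prod_{j=1}^n(x+d_j)^2$, multiplied by $x$ if $a_0>0$. This polynomial is positive for $x>-\min_{j\in I}d_j$. Fix a complex disk containing $\bar\alpha$, $0$, and all the $-d_j$ in its interior. For small $\varepsilon$, the function

$$
\Pi(x)\big[xA_\varepsilon(x)-\xi_\varepsilon(x)\big]
$$

is holomorphic on this disk. By Eq. (S8), it converges uniformly to $q_0\prod_{a_i>0}(x-a_i)$.

Rouché's theorem gives exactly $\nu$ zeros in the disk. By Eq. (S12), these are the points $x(a_i)$, with the prescribed multiplicities. The function is positive at $x=\bar\alpha$, which lies to the right of all of them. Since $x(\alpha)$ is increasing, $\Psi$ has the sign of $\prod_{a_i>0}(\alpha-a_i)$ throughout $(0,\bar\alpha]$. Therefore

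$$
\{0<\alpha\le\bar\alpha:\ \lambda_+(\alpha)<1\}=\mathcal T .
$$

Finally, fix $\alpha$ and let $\varepsilon\to0$. Locally uniformly on $w<0$, we have $A(w)\to q_0/w^2$ and $\phi(w)\to w$. Thus

$$
\lambda_-(\alpha)\to-\sqrt{\alpha q_0}. \tag{S13}
$$

This limit exceeds $-1>-L$ at $\alpha=a_{2n+1}$, and it is below $-L$ at $\alpha=\bar\alpha$. For small $\varepsilon$, we have $\langle c\rangle<0$, so $\lambda_-$ is nonincreasing. The left edge therefore excludes every load $\alpha\ge\bar\alpha$ and no load in $\mathcal T$.

Hence $\mathcal S=\mathcal T$. The number of classes, $|I|+1$, is the number stated in Theorem 3. ∎

## D. Recall error in the stability windows

In this section, we compute $\mathcal E_j$ and prove Theorem 4.

### 1. Limiting error

Fix $\alpha\in\mathcal S$. Let $w=w(1)>w_+$, and put $h=\alpha A(w)<1$.

Choose a stored pair $(U,V)$ whose class has parameters $c,s$, so that $V=(1-c)U+sW$. Let $J'$ be $J$ without this pair. Then $R=(1-J')^{-1}$ is independent of $U$ and $W$. Section A applies to $J'$ as well. In its notation,

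$$
R=(1-H)^{-1}(1-GB)^{-1},\qquad B=B(1),
$$

and both factors are bounded with high probability.

Condition on $H$ and $B$, and write $\chi=\chi(1)<1$. For bounded deterministic $Y$ and fixed integers $a,b\ge0$, asymptotic freeness gives

$$
\operatorname{tr}\big[((GB)^a)^\top Y(GB)^b\big]-\delta_{ab}\,\chi^a\operatorname{tr}Y\to0
$$

in probability. Indeed, the only noncrossing pairing of the factors $G^\top$ with the factors $G$ is the nested one.

The remainder after $a$ terms of the Neumann series is $(1-GB)^{-1}(GB)^a$. Its normalized Hilbert–Schmidt norm is at most $C\chi^{a/2}+o(1)$ with high probability. We may therefore sum the limits term by term. Using Eq. (S4) and $-g'(1)=1/(w^2\phi'(w))$, we obtain

$$
\operatorname{tr}R\to\frac1w,\qquad 
\operatorname{tr}R^\top R\to\frac{-g'(1)}{1-\chi}=\frac1{w^2(1-h)} . \tag{S14}
$$

The fixed point satisfies

$$
\mathbf x^*=R\big[V+\kappa_N(U-V)\big],\qquad \kappa_N=U^\top\mathbf x^* .
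$$

Concentration of Gaussian quadratic forms gives $U^\top RV\to(1-c)/w$ and $U^\top R(U-V)\to c/w$. Hence

$$
\kappa_N\to\kappa=\frac{1-c}{w-c}.
$$

Moreover, $V+\kappa(U-V)=w\kappa U+(1-\kappa)sW$. Applying concentration and Eq. (S14) to $\|\mathbf x^*\|^2-2\kappa_N+\|U\|^2$ yields

$$
\mathcal E=(1-\kappa)^2+\frac{h\kappa^2+(1-\kappa)^2s^2/w^2}{1-h}. \tag{S15}
$$

### 2. Lower bound for one class

If $c\ge0$, Eq. (4) shows that $\lambda_+$ is increasing and that $\lambda_+\ge|\lambda_-|$. There is then at most one window. So let $c=-\gamma<0$. The left edge is now decreasing, and some load between the two windows has $\lambda_+\ge1$.

Let $w'$ be the value of $w_+$ at that load. By Eq. (S7) and the sign analysis following it, $w'>1$ and $\hat h(w')\ge1$, where

$$
\hat h(u)=\frac{l^2(u-1)}{\gamma u(u+\gamma)} .
$$

Put $\sigma=\sqrt{1+\gamma}$. On $(1,\infty)$, the function $\hat h$ increases up to $u=1+\sigma$ and then decreases. Its maximum is $l^2/(\gamma(1+\sigma)^2)$. Hence $l^2/\gamma\ge(1+\sigma)^2$.

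At a load in the second window, $w=w(1)>w'$. Solving $\phi(w)=1$ for $\alpha$ gives $h=\hat h(w)$. Since $h<1\le\hat h(w')$, we must have $w>1+\sigma$. Therefore

$$
h>\frac{\sigma(1+\sigma)}{w+\gamma}>\frac{1+\gamma}{w+\gamma}=\kappa .
$$

With $t=1-\kappa\in(0,1)$, Eq. (S15) now gives

$$
\mathcal E>t^2+\frac{(1-t)^3}{t}=3t+\frac1t-3\ge2\sqrt3-3 .
$$

This proves Theorem 4(a).

### 3. Accurate recall in many windows

Use the mixture (S9) with

$$
I=\{1,\dots,n\},\qquad q_0=1,\qquad d_j=\Lambda^{-j},\qquad q_j=5d_j .
$$

For fixed $0<\alpha<1$, the limit of $\Psi$ as $\varepsilon\to0$ is $x(\alpha)-\alpha$. Since $A_0$ is decreasing, this has the sign of $h_0(\alpha)-1$, where

$$
h_0(\alpha)=\alpha A_0(\alpha)=\alpha+\sum_{j=1}^n\frac{5d_j\alpha}{(\alpha+d_j)^2}.
$$

We have

$$
h_0(\Lambda^{-j})>\frac54\quad(1\le j\le n),\qquad 
h_0(\Lambda^{-j-1/2})\le\frac{5n+1}{\sqrt\Lambda}\quad(0\le j\le n).
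$$

Choose $\Lambda$ so large that the last bound is less than $\eta/(1+\eta)$. By these inequalities and Eq. (S13), for small $\varepsilon$ the $n+1$ loads $\Lambda^{-j-1/2}$ are stable and are separated by unstable loads.

At each of these stable loads, the equation $x=\alpha\,\xi_\varepsilon(x)$ has a solution tending to $\alpha$. This solution exceeds $x(\alpha)$ for small $\varepsilon$, so it corresponds to $w(1)$. Consequently $w\to1$ and $h\to h_0(\alpha)$. For class $0$, we also have $\kappa\to1$ and $s\to1$. Equation (S15) gives

$$
\mathcal E_0\to\frac{h_0(\alpha)}{1-h_0(\alpha)}<\eta .
$$

Since $l_0=1$ and $p_0\to1$, any sufficiently small $\varepsilon$ proves Theorem 4(b). ∎
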